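# Selecting Robust Seeds Against Spherical Edge Uncertainty in the Linear Threshold Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to choose $k$ seeds in the linear threshold model when an adversary sees the seeds and then moves the edge weights within a Euclidean ball of radius $R$. Our guarantees use no extra seeds. Instead, they compare the influence of our seeds at a smaller radius $\gamma R$ with the optimum at radius $R$. Suppose that no edge can lose more than half of its weight. On acyclic graphs, we prove that the quadratically penalized worst-case influence is submodular in the seed set. A greedy algorithm then obtains $1-1/e-\varepsilon$ of the optimum with $\gamma=\sqrt{1-1/e}\approx0.795$. This radius factor is optimal: for any larger constant, even a fraction $n^{-\delta}$ is NP-hard to obtain, for some $\delta>0$. On graphs with cycles submodularity can fail, but a randomized algorithm obtains the same fraction with $\gamma=0.405$. If edges may lose all of their weight, it does so with $\gamma=\Omega(1/\log(n/\varepsilon))$.

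## 1. Introduction

Influence Maximization (IM) asks for $k$ seeds with the largest expected influence in a social network. Kempe et al. (2003) showed that influence is submodular under the Linear Threshold (LT) and Independent Cascade (IC) models, which gives a greedy $1-1/e-\varepsilon$ approximation. This guarantee assumes that the edge weights are known.

Yan (n.d.) argues that Gaussian estimation errors confine the true weights to a sphere, rather than to the rectangle of W. Chen et al. (2016). To evaluate a given seed set, Yan replaces the spherical constraint by a quadratic penalty and runs gradient descent. The penalty is introduced there only as a computational convenience. We ask whether it has structure of its own: *is the penalized worst-case influence still submodular in the seeds, and can it be used to select seeds against the sphere?*

A minimum of submodular functions is in general neither submodular nor approximable (Krause et al., 2008). Existing approximation guarantees for robust IM therefore typically enlarge the seed set by a factor logarithmic in the number of scenarios (He & Kempe, 2016), or return a distribution whose outcome the adversary cannot see (R. Chen et al., 2017; Kalimeris et al., 2019). Ellipsoidal uncertainty has been treated for continuous decisions, namely bipartite budget allocation (Staib & Jegelka, 2017) and stubbornness in opinion dynamics (Theologis et al., 2026). Nannicini et al. (2020) solve a budgeted version with deterministic thresholds by branch-and-cut, without a polynomial time bound. Adibi et al. (2022) approximate convex-submodular problems in the opposite order of play, where the continuous player moves first.

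The closest structural result is that of L. Chen et al. (2020), who prove that worst-case influence is submodular when an adversary correlates edges with fixed marginals. Our adversary changes the weights themselves. Khalil et al. (2014) prove that LT influence is supermodular in a set of deleted edges, but for fixed seeds. The classical rule that partial minimization preserves submodularity (Topkis, 1978) does not apply here, because products of edge weights are supermodular.

*Table 1. Our results under the LT model. The last two columns give the fraction of the optimum obtained and the factor by which the radius shrinks.*

| Graph | Loss allowed per edge | Penalized influence submodular | Fraction | Radius factor |
|---|---|---|---|---|
| Acyclic | At most half | Yes | $1-1/e-\varepsilon$ | $\sqrt{1-1/e}$ (optimal unless P = NP) |
| Arbitrary | At most half | Not always | $1-1/e-\varepsilon$ | $0.405$ |
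| Arbitrary | Unrestricted | Not always | $1-1/e-\varepsilon$ | $\Omega(1/\log(n/\varepsilon))$ |

Our contributions, collected in Table 1, are as follows.

- We prove that no constant radius factor above $\sqrt{1-1/e}$ is achievable unless P = NP, even on acyclic graphs with a tiny sphere (Theorem 1).
- On acyclic graphs where each edge keeps at least half of its weight, we prove that the penalized influence is submodular (Theorem 2). Neither hypothesis can be dropped, and the constant one half is sharp. A greedy algorithm then matches the hardness threshold (Theorem 3).
- On arbitrary graphs, we obtain the last two rows of the table by rounding a convex relaxation (Theorem 4).

To our knowledge, these are the first polynomial-time guarantees for a single set of $k$ seeds against a sphere of edge weights.

## 2. Problem Formulation

Let $G=(V,E)$ be a directed graph with $n$ nodes. Each edge has an estimated weight $w_e\in(0,1]$, with $\sum_u w_{uv}\le1$ for all $v$, and a lower limit $\ell_e\in[0,w_e]$. The true weights $x$ lie in $\mathcal D=\prod_e[\ell_e,w_e]$. The LT influence of a seed set $S$ is

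$$\sigma(x,S)=\sum_{P}\prod_{e\in P}x_e, \tag{1}$$

where $P$ ranges over the simple paths, including single nodes, whose first node and no other node lies in $S$ (Kempe et al., 2003; W. Chen et al., 2010). It is nondecreasing in $x$ and in $S$. Throughout, $\alpha=1-1/e$, $1\le k\le n$, and $\|\cdot\|$ is the Euclidean norm.

### 2.1. Sphere and Penalty

The robust influence and the penalized influence of $S$ are

$$RI_R(S)=\min_{x\in\mathcal D,\ \|w-x\|\le R}\sigma(x,S),\qquad F_\lambda(S)=\min_{x\in\mathcal D}\ \sigma(x,S)+\lambda\|w-x\|^2 .$$

For $\ell=0$ these are the two continuous formulations of Yan, since the adversary gains nothing by raising a weight. The input is rational, and the radius is given by $R^2>0$. Put $OPT=\max_{|T|\le k}RI_R(T)$, and note that $OPT\ge1$. A set $S$ is a **$(\beta,\gamma)$-approximation** if $|S|\le k$ and

$$RI_{\gamma R}(S)\ge\beta\cdot OPT .$$

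An instance is **half-bounded** if $\ell_e\ge w_e/2$ for all $e$. When $R\le\min_e w_e/2$, the sphere enforces this condition by itself. Our results on $RI$ for half-bounded instances then apply to the plain sphere with $\ell=0$.

### 2.2. From the Penalty to the Sphere

Suppose $\ell_e>0$ for all $e$. As in geometric programming (Boyd et al., 2007), write $x_e=w_e\exp(-z_e)$. Then $z$ ranges over $Z=\prod_e[0,\zeta_e]$, where $\zeta_e=\ln(w_e/\ell_e)$.

**Lemma 1.** *The influence is convex in $z$. On half-bounded instances, so is each term $(w_e-x_e)^2$.*

*Proof.* Each term of (1) is the exponential of an affine function of $z$. The second derivative of $(1-\exp(-t))^2$ is $2\exp(-t)(2\exp(-t)-1)$, which is nonnegative for $t\le\ln2$. □

We need the next lemma for two different objectives. Let $\Phi(\cdot,S):Z\to[0,n]$ and $C:Z\to[0,\infty)$ be continuous and convex, with $C(0)=0$. For $\varepsilon>0$ define

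$$I_r(S)=\min_{z\in Z,\ C(z)\le r^2}\Phi(z,S),\qquad J_\lambda(S)=\min_{z\in Z}\ \Phi(z,S)+\lambda C(z),$$

$$\Lambda=\{j\varepsilon/R^2: j=1,\dots,\lceil n/\varepsilon\rceil\}.$$

**Lemma 2.** *Let $0<\beta\le1\le c$. Suppose that for each $\lambda\in\Lambda$ we have a set $S_\lambda$ with $J_{c\lambda}(S_\lambda)\ge\beta\max_{|T|\le k}J_\lambda(T)-\varepsilon$. Let $S$ be the set with the largest score $J_{c\lambda}(S_\lambda)-\beta\lambda R^2$, where scores are computed within $\varepsilon$. Then, for $\gamma=\sqrt{\beta/c}$,*

$$I_{\gamma R}(S)\ge\beta\max_{|T|\le k}I_R(T)-4\varepsilon .$$

*Proof.* By definition, $I_{\gamma R}(S_\lambda)\ge J_{c\lambda}(S_\lambda)-c\lambda\gamma^2R^2$, and the right side is the score of $S_\lambda$.

Fix $T$. Since $z=0$ is strictly feasible, convex duality gives $\lambda^*\ge0$ with $J_{\lambda^*}(T)-\lambda^*R^2=I_R(T)\ge0$. In particular, $\lambda^*R^2\le n$. Round $\lambda^*$ up to $\lambda\in\Lambda$. As $J_\lambda$ is nondecreasing in $\lambda$, we get $J_\lambda(T)-\lambda R^2\ge I_R(T)-\varepsilon$. So $S_\lambda$ has score at least $\beta I_R(T)-2\varepsilon$, and the selection loses at most $2\varepsilon$ more. □

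All convex programs below have explicit polyhedral domains and efficiently computable objectives. The ellipsoid method solves them to any additive error in polynomial time (Grötschel et al., 1988).

On an acyclic graph, (1) gives $\sigma(x,S)=\sum_v a_v$, where

$$a_v=1\quad(v\in S),\qquad a_v=\sum_u x_{uv}a_u\quad(v\notin S). \tag{2}$$

Hence $F_\lambda(S)$ can be computed to any additive error on half-bounded acyclic instances.

## 3. Complexity Analysis

In this section we show that the radius has to shrink.

**Theorem 1.** *For every constant $\gamma\in(\sqrt\alpha,1]$ there is $\delta>0$ such that finding an $(n^{-\delta},\gamma)$-approximation is NP-hard. This holds even if $G$ is acyclic, $R\le\min_e w_e/2$, and $\ell=0$ or $\ell=w/2$.*

*Proof of Theorem 1.* Fix $\mu$ with $\alpha<\mu<\gamma^2$, and put $\gamma'=\gamma/\sqrt\mu\in(1,2)$. We use the following result of Feige (1998). Given $d$ subsets of a universe $U$ and $k\le d$, it is NP-hard to distinguish the case that $k$ subsets cover $U$ from the case that any $k$ subsets cover at most $\mu|U|$ elements.

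*Construction.* Let $s=\lceil c\ln(|U|+d)\rceil$ for a large constant $c=c(\gamma')$, and put

$$K=\lceil\exp(s)\rceil,\quad L=K^3,\quad N=K^5,\quad B=|U|K^2,\quad R^2=Bs^2/L .$$

A *broom* is a directed path with $L$ edges whose last node points to $N$ leaves. All of its edges have weight 1. Create one node for each subset and $K^2$ brooms for each element, so that there are $B$ brooms. Each subset node points, with weight $1/d$, to the first node of every broom of each of its elements.

We have $R^2=|U|s^2/K$. So for large $c$,

$$R\le\frac1{2d},\qquad R\le\frac1{s+1},\qquad n\le\exp(8s).$$

The instance has polynomial size and satisfies $R\le\min_e w_e/2$.

*A cover has large robust influence.* Seed a cover, and let $\|w-x\|\le R$. Every edge keeps half of its weight, so the first node of each broom is active with probability at least $1/(2d)$.

Let $t_e=1-x_e\le R$ on the $BL$ path edges. By Cauchy–Schwarz, $\sum t_e\le R\sqrt{BL}=Bs$. Also $1-t_e\ge\exp(-t_e/(1-R))$. By Jensen's inequality, the product of the path weights, averaged over the brooms, is at least $\exp(-s/(1-R))\ge\exp(-s-1)$. Counting only leaves,

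$$OPT\ge\frac{BN\exp(-s-1)}{4d}\ge\frac{BN\exp(-s)}{12d}. \tag{3}$$

*Poor coverage has small robust influence.* Let $|S|\le k$, and suppose that the subset nodes of $S$ cover at most $\mu|U|$ elements. In the at most $\mu B$ brooms of these elements, lower every path edge by $\gamma's/L$. The squared norm of this change is at most $\mu B\gamma'^2s^2/L=\gamma^2R^2$.

At most $k$ brooms contain a seed. Every other broom has influence at most $L+1+N\exp(-\gamma's)$. Since $\exp(-\gamma's)\ge K^{-2}$, we have $N\exp(-\gamma's)\ge L$ and $B\exp(-\gamma's)\ge1$. Therefore

$$RI_{\gamma R}(S)\le k(L+2+N)+B\big(L+1+N\exp(-\gamma's)\big)\le6kBN\exp(-\gamma's). \tag{4}$$

The ratio of the bounds (3) and (4) is $\exp((\gamma'-1)s)/(72dk)$. For large $c$ it exceeds $\exp((\gamma'-1)s/2)$, which is at least $n^\delta$ for $\delta=(\gamma'-1)/16$. Thus, if a cover exists, every $(n^{-\delta},\gamma)$-approximation contains at most $k$ subset nodes that cover more than $\mu|U|$ elements. Checking this property distinguishes the two cases. □

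**Corollary 1.** *For every constant $\beta\in(\alpha,1]$, maximizing $F_\lambda$ over sets of size $k$ within the factor $\beta$ is NP-hard on half-bounded acyclic instances, with $\lambda$ part of the input.*

*Proof.* By Lemmas 1 and 2, with $c=1$, such an algorithm would give a $(\beta/2,\sqrt\beta)$-approximation. Theorem 1 shows that this is NP-hard. □

## 4. Acyclic Graphs: Greedy Algorithm

Algorithm 1 runs the usual greedy procedure on the penalized influence, once for each penalty weight.

> **Algorithm 1** Greedy Algorithm for Acyclic Graphs
>
> 1. **Input:** a half-bounded acyclic instance; $k$; $R$; accuracy $\varepsilon$.
> 2. **For** each $\lambda\in\Lambda$, start from $S_\lambda=\emptyset$. Then, $k$ times, add a node $u$ that maximizes $F_\lambda(S_\lambda\cup\{u\})$, computing values within $\varepsilon/(2k)$.
> 3. **Return** the set $S_\lambda$ that maximizes $F_\lambda(S_\lambda)-\alpha\lambda R^2$.

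Its analysis rests on the following theorem, which also covers penalties other than the quadratic one.

**Theorem 2.** *Let $G$ be acyclic and let $\ell_e>0$ for all $e$. Let each $c_e:[\ell_e,w_e]\to\mathbb R$ be continuous, with $t\mapsto c_e(\exp t)$ convex. Then*

$$F(S)=\min_{x\in\mathcal D}\ \sigma(x,S)+\sum_e c_e(x_e)$$

*is monotone and submodular. In particular, $F_\lambda$ is monotone and submodular on half-bounded acyclic instances.*

*Proof of Theorem 2.* Monotonicity is inherited from $\sigma$. For submodularity, take optimal weights $x^A$ and $x^B$ for two seed sets $A$ and $B$. We will recombine them, edge by edge, into weights for $A\cup B$ and $A\cap B$.

Call a quadruple $(a,b,p,q)$ of nonnegative numbers *balanced* if

$$q\le\min(a,b)\qquad\text{and}\qquad p+q\le a+b .$$

Sums of balanced quadruples are balanced. The next lemma carries this property across an edge.

**Lemma 3.** *Let $(a,b,p,q)$ be balanced and let $\xi,\eta>0$. There are $\xi',\eta'$ between $\xi$ and $\eta$, with $\xi'\eta'=\xi\eta$, such that $(\xi a,\eta b,\xi'p,\eta'q)$ is balanced.*

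*Proof of Lemma 3.* By symmetry, assume $\xi\le\eta$.

If $\eta q\le\xi a$, take $\xi'=\xi$ and $\eta'=\eta$. Then $\eta'q\le\min(\xi a,\eta b)$, and

$$\xi p+\eta q\le\xi a+\xi(b-q)+\eta q\le\xi a+\eta b .$$

If $\eta q>\xi a$, then $a\ge q>0$. Take $\xi'=\eta q/a$ and $\eta'=\xi a/q$. Both lie in $[\xi,\eta]$, and $\eta'q=\xi a<\eta q\le\eta b$. Moreover,

$$pq\le(a+b-q)q=ab-(a-q)(b-q)\le ab,$$

so $\xi'p\le\eta b$. Hence $\xi'p+\eta'q\le\xi a+\eta b$. □

Let $a_v$ and $b_v$ be the probabilities (2) for $(x^A,A)$ and $(x^B,B)$. We construct $x^\cup$ and $x^\cap$ in topological order. Let $p_v$ and $q_v$ be the resulting probabilities for $(x^\cup,A\cup B)$ and $(x^\cap,A\cap B)$. We maintain that $(a_v,b_v,p_v,q_v)$ is balanced.

For each edge $(u,v)$ entering the current node $v$, apply Lemma 3 to the quadruple of $u$, with $\xi=x^A_{uv}$ and $\eta=x^B_{uv}$. Set $x^\cup_{uv}=\xi'$ and $x^\cap_{uv}=\eta'$. Summing over these edges gives a balanced quadruple $(\bar a,\bar b,\bar p,\bar q)$ with entries in $[0,1]$. By (2), the quadruple of $v$ is

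- $(\bar a,\bar b,\bar p,\bar q)$ if $v\notin A\cup B$;
- $(1,\bar b,1,\bar q)$ if $v\in A\setminus B$;
- $(\bar a,1,1,\bar q)$ if $v\in B\setminus A$;
- $(1,1,1,1)$ if $v\in A\cap B$.

Each of these is balanced, because $\bar q\le\min(\bar a,\bar b)\le1$. Summing over all nodes,

$$\sigma(x^\cup,A\cup B)+\sigma(x^\cap,A\cap B)\le\sigma(x^A,A)+\sigma(x^B,B).$$

On every edge, $\ln x^\cup_e$ and $\ln x^\cap_e$ lie between $\ln x^A_e$ and $\ln x^B_e$ and have the same sum. Thus $x^\cup,x^\cap\in\mathcal D$, and convexity gives

$$c_e(x^\cup_e)+c_e(x^\cap_e)\le c_e(x^A_e)+c_e(x^B_e).$$

Adding these inequalities yields $F(A\cup B)+F(A\cap B)\le F(A)+F(B)$. The statement about $F_\lambda$ follows from Lemma 1. □

**Theorem 3.** *On half-bounded acyclic instances, an $(\alpha-\varepsilon,\sqrt\alpha)$-approximation can be found deterministically, in time polynomial in the input size and $1/\varepsilon$. For any given $\lambda$, the same holds for maximizing $F_\lambda$ over sets of size $k$ within the factor $\alpha-\varepsilon$.*

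*Proof of Theorem 3.* We have $F_\lambda(\emptyset)=0$, and $F_\lambda\ge1$ on nonempty sets. Each greedy step is optimal within $\varepsilon/k$. By Theorem 2 and the greedy analysis of Nemhauser et al. (1978),

$$F_\lambda(S_\lambda)\ge\alpha\max_{|T|\le k}F_\lambda(T)-\varepsilon .$$

This proves the second claim. Lemma 2, with $\beta=\alpha$ and $c=1$, shows that the output of Algorithm 1 satisfies $RI_{\sqrt\alpha R}(S)\ge\alpha\,OPT-4\varepsilon$. Run the algorithm with $\varepsilon/4$ and use $OPT\ge1$. □

By Theorem 1 and Corollary 1, neither the radius factor $\sqrt\alpha$ nor the factor $\alpha$ for $F_\lambda$ can be improved. We now show that submodularity needs both hypotheses. In the two examples, an edge is *certain* if $\ell_e=w_e$.

**A cycle can break submodularity.** Take the cycle $r_1\to r_2\to r_3\to r_1$ and the edges $s_i\to r_i$, all of weight $1/2$. The edges $(r_1,r_2)$ and $(r_3,r_1)$ have lower limit $1/4$ and true weights $\frac12-d_1$ and $\frac12-d_2$. All other edges are certain.

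Seed $s_3$, and let $\chi_1,\chi_2$ indicate whether $s_1,s_2$ are seeded. For $\lambda=10$, the penalized objective is an affine function of $\chi$ plus $-g^\top d+\frac12d^\top Hd$, where

$$g=\frac14\begin{pmatrix}1+3\chi_1\\3+\chi_2\end{pmatrix},\qquad H=\begin{pmatrix}20&1/2\\1/2&20\end{pmatrix}.$$

The minimizer $H^{-1}g$ lies in $(0,1/4)^2$, so $F_\lambda$ is an affine function of $\chi$ minus $\frac12g^\top H^{-1}g$. The coefficient of $\chi_1\chi_2$ is $-\frac3{16}(H^{-1})_{12}>0$, which contradicts submodularity.

**One half is sharp.** Fix $0\le\rho<1/2$ and $\lambda=1/2$. Take a path $p\to q\to t$ with estimated weights $1/2$ and $1$, lower limits $\rho/2$ and $1/2$, and true weights $x$ and $y$. Add certain edges $s\to p$, $u\to p$ and $v\to q$, of weights $a_0$, $\delta$ and $\delta$. Seed $s$ and a subset of $\{u,v\}$.

Let $a\in\{a_0,a_0+\delta\}$ be the activation probability of $p$, and let $b\in\{0,\delta\}$ be the contribution of $v$ to $q$. Up to modular terms, $F_\lambda$ equals

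$$M(a,b)=\min_{x,y}\ (ax+b)(1+y)+\tfrac12\big(\tfrac12-x\big)^2+\tfrac12(1-y)^2 .$$

For $a<1$ the objective is strictly convex, and it is stationary when $\frac12-x=a(1+y)$ and $1-y=ax+b$. Choose $r\in(\rho/2,1/4)$, and let $a_0\in(0,1/2)$ solve $a_0(2-a_0r)=\frac12-r$. At $(a,b)=(a_0,0)$ the minimizer is the interior point $(r,1-a_0r)$. Differentiating the stationarity equations gives

$$\frac{\partial^2M}{\partial a\,\partial b}=\frac{\partial y}{\partial a}=\frac{1/2-2r}{1-a_0^2}>0 .$$

So for small $\delta$, submodularity fails on an acyclic instance with $\ell\ge\rho w$.

## 5. General Graphs: Convex Relaxation

Without submodularity, we instead select the seeds together with a flow that certifies their robustness.

**Theorem 4.** *Let $G$ be any directed graph, and put*

$$\gamma(\rho)=\sqrt{\frac\alpha2}\cdot\frac{1-\rho}{\ln(1/\rho)} .$$

*For $0<\varepsilon<1/2$, a randomized algorithm finds the following with probability at least $2/3$, in time polynomial in the input size and $1/\varepsilon$.*

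1. *An $(\alpha-\varepsilon,\gamma(\rho))$-approximation, if $\ell\ge\rho w$ for a given $\rho\in(0,1)$. For half-bounded instances, $\gamma(1/2)>0.405$.*
2. *An $(\alpha-\varepsilon,\Omega(1/\log(n/\varepsilon)))$-approximation, for arbitrary $\ell$ and $R$.*

We first describe the algorithm, assuming $\ell\ge\rho w$. It uses reverse sampling (Borgs et al., 2014). Its second-moment term adapts an idea from convex relaxations for load balancing (Azar & Epstein, 2005).

**Sampling.** A *reverse walk* starts at a uniformly random node and moves from its current node $v$ to an in-neighbor $u$ with probability $w_{uv}$. It stops when no neighbor is chosen or a node would be repeated.

Draw independent walks $W_1,\dots,W_N$. For $u\in W_i$, let $P_{iu}$ be the set of edges traversed before reaching $u$. For $u\notin W_i$, put $P_{iu}=\emptyset$. Write $z(P)=\sum_{e\in P}z_e$ and $\omega=n/N$, and define

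$$\varphi_i(z,S)=\max_{u\in S\cap W_i}\exp(-z(P_{iu})),\qquad\Phi(z,S)=\omega\sum_i\varphi_i(z,S),\qquad C(z)=\sum_e w_e^2z_e^2 .$$

An empty maximum is 0. In this section, $I_r$ and $J_\lambda$ refer to this $\Phi$ and $C$, which satisfy the hypotheses of Section 2.2.

**Relaxation.** Let $h(q)=q-q\ln q$, with $h(0)=0$. For $t\ge0$,

$$\exp(-t)=\max_{0\le q\le1}\ h(q)-qt,\qquad\text{attained at }q=\exp(-t). \tag{5}$$

The variables are numbers $y_u,p_{iu},q_{iu}\ge0$ and vectors $f_{iu},g_{iu}\in\mathbb R_{\ge0}^E$, subject to

$$\sum_u y_u=k,\qquad\sum_u p_{iu}=1,\qquad q_{iu}\le p_{iu}\le y_u,$$

$$q_{iu}=0\ \text{ if }u\notin W_i,\qquad f_{iu}+g_{iu}=\omega q_{iu}\mathbf 1_{P_{iu}} .$$

Here $y$ is a fractional seed set, $p$ assigns walks to seeds, and $q$ is a flow along the walks. The part $g$ of the flow is charged to the lower limits, and the part $f$ to the sphere.

Put $f_u=\sum_i f_{iu}$, $f=\sum_u f_u$ and $g=\sum_{i,u}g_{iu}$. Let $\langle a,b\rangle_*=\sum_e a_eb_e/w_e^2$, with norm $\|\cdot\|_*$. We maximize

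$$\Psi=\omega\sum_{i,u}p_{iu}\,h\Big(\frac{q_{iu}}{p_{iu}}\Big)-g^\top\zeta-\frac1{8\lambda}\Big(\|f\|_*^2+\sum_u\frac{\|f_u\|_*^2}{y_u}\Big). \tag{6}$$

Terms with a zero denominator are 0. Perspectives preserve concavity and convexity, so $\Psi$ is concave. It is also continuous on the feasible polytope, since $q_{iu}\le p_{iu}$ and every entry of $f_u$ is at most $ny_u$.

> **Algorithm 2** Relaxation and Rounding for General Graphs
>
> 1. **Input:** an instance with $\ell\ge\rho w$; $k$; $R$; accuracy $\varepsilon$.
> 2. Draw the reverse walks.
> 3. **For** each $\lambda\in\Lambda$, solve (6) within $\varepsilon/3$. Draw $k$ nodes independently, choosing $u$ with probability $y_u/k$. Repeat this draw $O((n/\varepsilon)\log(n/\varepsilon))$ times. Let $S_\lambda$ be the drawn set with the largest $J_{2\lambda}$, computed within $\varepsilon/6$.
> 4. **Return** the set $S_\lambda$ that maximizes $J_{2\lambda}(S_\lambda)-\alpha\lambda R^2$.

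*Proof of Theorem 4.* We first show that (6) is a relaxation, and then analyze the rounding.

**Lemma 4.** *The optimum of (6) is at least $J_\lambda(T)$ for every $T$ with $|T|\le k$.*

*Proof of Lemma 4.* By monotonicity, assume $|T|=k$. Let $z$ attain $J_\lambda(T)$, and put $y=\mathbf 1_T$. If $W_i$ meets $T$, let $u$ be the first node of $T$ on $W_i$, and set $p_{iu}=1$ and $q_{iu}=\exp(-z(P_{iu}))$. Otherwise, set $p_{iu}=1$ for an arbitrary $u\in T$. All other $p_{iu}$ and $q_{iu}$ are 0.

The total flow $\phi=\omega\sum_{i,u}q_{iu}\mathbf 1_{P_{iu}}$ equals $-\nabla\Phi(z,T)$. Since $\phi\ge0$, optimality of $z$ on the box $Z$ gives $\phi_e\ge2\lambda w_e^2z_e$, with equality unless $z_e=\zeta_e$. Split the flows on each edge proportionally, so that $f_e=2\lambda w_e^2z_e$ and $g=\phi-f$. Then $g^\top z=g^\top\zeta$.

By (5), the first term of (6) equals

$$\Phi(z,T)+\phi^\top z=\Phi(z,T)+2\lambda C(z)+g^\top\zeta .$$

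The vectors $f_u$ are nonnegative, so $\sum_u\|f_u\|_*^2\le\|f\|_*^2=4\lambda^2C(z)$. Therefore $\Psi\ge\Phi(z,T)+\lambda C(z)=J_\lambda(T)$. □

**Lemma 5.** *Fix a feasible point of (6), and let $S=\{u_1,\dots,u_k\}$ be one draw in step 3. Then $\mathbb E\,J_{2\lambda}(S)\ge\alpha_k\Psi$, where $\alpha_k=1-(1-1/k)^k\ge\alpha$.*

*Proof of Lemma 5.* Put $\theta=1-1/k$, and define

$$r_{ij}=\frac{p_{iu_j}}{y_{u_j}}\in[0,1],\qquad a_{ij}=\prod_{m<j}(1-r_{im}).$$

Then $\mathbb E\,r_{ij}=1/k$ and $\sum_j a_{ij}r_{ij}\le1$. The variable $a_{ij}$ is independent of $u_j$ and has mean $\theta^{j-1}$. Note that $\frac1k\sum_{j\le k}\theta^{j-1}=\alpha_k$.

For every $u\in S$ with $p_{iu}>0$, equation (5) gives

$$\varphi_i(z,S)\ge h(q_{iu}/p_{iu})-(q_{iu}/p_{iu})\,z(P_{iu}).$$

This also holds for $u\notin W_i$, where the right side is 0. Combine these bounds with the coefficients $\omega a_{ij}r_{ij}$, and use $z\le\zeta$ on the part $g$. For all $z\in Z$ we obtain $\Phi(z,S)\ge Y-X^\top z$, where

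$$Y=\sum_{i,j}\frac{a_{ij}}{y_{u_j}}\Big(\omega p_{iu_j}h\Big(\frac{q_{iu_j}}{p_{iu_j}}\Big)-g_{iu_j}^\top\zeta\Big),\qquad X=\sum_jX_j,\qquad X_j=\sum_i\frac{a_{ij}f_{iu_j}}{y_{u_j}} .$$

Completing the square gives

$$J_{2\lambda}(S)\ge Y-\frac{\|X\|_*^2}{8\lambda}. \tag{7}$$

By independence, $\mathbb E\,Y$ is $\alpha_k$ times the first two terms of (6). It remains to bound $\mathbb E\|X\|_*^2$.

Coordinatewise, $0\le X_j\le f_{u_j}/y_{u_j}$. Applying this to one factor of $\langle X_j,X_j\rangle_*$ gives

$$\sum_j\mathbb E\|X_j\|_*^2\le\sum_j\frac{\theta^{j-1}}k\sum_u\frac{\|f_u\|_*^2}{y_u}=\alpha_k\sum_u\frac{\|f_u\|_*^2}{y_u}.$$

For $j<m$, bound $X_j$ in the same way, and bound $X_m$ by dropping the factor $1-r_{ij}$ from each $a_{im}$. The two bounds are independent, so $\mathbb E\langle X_j,X_m\rangle_*\le\theta^{m-2}\|f\|_*^2/k^2$.

Let $K$ count the successes in $k$ independent trials of probability $1/k$. Summing over the position of the second success,

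$$2\sum_{m=2}^k\frac{(m-1)\theta^{m-2}}{k^2}=2\Pr[K\ge2]\le\mathbb E K-\Pr[K=1]=1-\theta^{k-1}\le\alpha_k .$$

Thus the cross terms contribute at most $\alpha_k\|f\|_*^2$. Taking expectations in (7) proves the lemma. □

We now prove part 1. Since $J_{2\lambda}\in[0,n]$, each draw has value at least $\mathbb E\,J_{2\lambda}(S)-\varepsilon/3$ with probability $\Omega(\varepsilon/n)$. By Lemmas 4 and 5 and a union bound, with probability at least $0.9$ every $S_\lambda$ satisfies the hypothesis of Lemma 2 with $\beta=\alpha$ and $c=2$. The output then satisfies

$$I_r(S)\ge\alpha\max_{|T|\le k}I_R(T)-4\varepsilon,\qquad r=\sqrt{\alpha/2}\,R. \tag{8}$$

Next we pass from the samples to $\sigma$. A walk begins with the reversal of a given simple path $P$ with probability $\frac1n\prod_{e\in P}w_e$. The maximum in $\varphi_i$ is attained at the first seed on the walk. Hence (1) gives $n\,\mathbb E\varphi_i(z,S)=\sigma(x,S)$.

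Each $\varphi_i$ takes values in $[0,1]$ and is 1-Lipschitz in $z$ for the $L_1$ norm. Apply Hoeffding's inequality to all seed sets and to a grid in $Z$ of spacing $\varepsilon/(3n|E|)$. The logarithm of the number of these pairs is polynomial. So a polynomial $N$ ensures, with probability at least $0.9$, that $|\Phi(z,S)-\sigma(x,S)|\le\varepsilon$ for all $z\in Z$ and all $S$.

Finally, put $\kappa=\ln(1/\rho)/(1-\rho)$. By concavity, $t/\kappa\le1-\exp(-t)\le t$ on $[0,\ln(1/\rho)]$. Thus

$$\|w-x\|^2\le C(z)\le\kappa^2\|w-x\|^2 .$$

It follows that $I_R(T)\ge RI_R(T)-\varepsilon$ and $RI_{r/\kappa}(S)\ge I_r(S)-\varepsilon$. Together with (8), this gives $RI_{\gamma(\rho)R}(S)\ge\alpha\,OPT-6\varepsilon$. Running the algorithm with $\varepsilon/6$ proves part 1.

For part 2, put $\rho=\varepsilon/(2n)$ and raise every lower limit to at least $\rho w_e$. Let $RI'$ be the robust influence of the new instance. Clearly $RI'\ge RI$.

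Conversely, given $x\in\mathcal D$, let $x'_e=\max(x_e,\rho w_e)$, which is no farther from $w$. On any path, the product $\prod_e x'_e/w_e$ either equals $\prod_e x_e/w_e$ or is at most $\rho$. The reverse-walk representation therefore gives $\sigma(x',S)\le\sigma(x,S)+\rho n$. Hence $RI'\le RI+\varepsilon/2$ at every radius. Applying part 1 to the new instance with accuracy $\varepsilon/2$ gives an $(\alpha-\varepsilon,\gamma(\varepsilon/2n))$-approximation for the original one. □

## 6. Future Work

For half-bounded graphs with cycles, the best radius factor lies between $0.405$ and $\sqrt{1-1/e}$, and we have not determined it. We also leave open whether a constant factor is possible when edges can lose all of their weight. Our proofs use the path formula (1) and do not cover the IC model. The running times are polynomial but large, and we have not implemented the algorithms.

## 7. Conclusion

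The quadratic penalty proposed for evaluating robustness can also be used to select robust seeds. On half-bounded acyclic LT instances it preserves submodularity, and greedy selection attains the optimal radius factor $\sqrt{1-1/e}$. On arbitrary LT instances, $k$ seeds still obtain $1-1/e-\varepsilon$ of the robust optimum. The radius shrinks by a constant factor in the half-bounded case and by a logarithmic factor otherwise.

## References

Adibi, A., Mokhtari, A., and Hassani, H. Minimax optimization: The case of convex-submodular. In *AISTATS*, 2022.

Azar, Y. and Epstein, A. Convex programming for scheduling unrelated parallel machines. In *STOC*, 2005.

Borgs, C., Brautbar, M., Chayes, J., and Lucier, B. Maximizing social influence in nearly optimal time. In *SODA*, 2014.

Boyd, S., Kim, S.-J., Vandenberghe, L., and Hassibi, A. A tutorial on geometric programming. *Optimization and Engineering*, 8, 2007.

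Chen, L., Padmanabhan, D., Lim, C. C., and Natarajan, K. Correlation robust influence maximization. In *NeurIPS*, 2020.

Chen, R., Lucier, B., Singer, Y., and Syrgkanis, V. Robust optimization for non-convex objectives. In *NIPS*, 2017.

Chen, W., Lin, T., Tan, Z., Zhao, M., and Zhou, X. Robust influence maximization. In *KDD*, 2016.

Chen, W., Yuan, Y., and Zhang, L. Scalable influence maximization in social networks under the linear threshold model. In *ICDM*, 2010.

Feige, U. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 1998.

Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

He, X. and Kempe, D. Robust influence maximization. In *KDD*, 2016.

Kalimeris, D., Kaplun, G., and Singer, Y. Robust influence maximization for hyperparametric models. In *ICML*, 2019.

Kempe, D., Kleinberg, J., and Tardos, É. Maximizing the spread of influence through a social network. In *KDD*, 2003.

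Khalil, E. B., Dilkina, B., and Song, L. Scalable diffusion-aware optimization of network topology. In *KDD*, 2014.

Krause, A., McMahan, H. B., Guestrin, C., and Gupta, A. Robust submodular observation selection. *JMLR*, 9, 2008.

Nannicini, G., Sartor, G., Traversi, E., and Wolfler Calvo, R. An exact algorithm for robust influence maximization. *Mathematical Programming*, 183, 2020.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14, 1978.

Staib, M. and Jegelka, S. Robust budget allocation via continuous submodular functions. In *ICML*, 2017.

Theologis, N., Pitoura, E., Terzi, E., and Tsaparas, P. Robust opinion maximization. arXiv:2610.41418, 2026.

Topkis, D. M. Minimizing a submodular function on a lattice. *Operations Research*, 26(2), 1978.

Yan, Y. Evaluate the robustness of influence maximization against edge uncertainty. EE447 project, Shanghai Jiao Tong University, n.d.
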